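# THE WORST-CASE COST OF INNER ITERATIONS IN THE EXTENDED CQ ALGORITHM FOR AFFINE MULTIPLE-SETS SPLIT FEASIBILITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The extended CQ algorithm of Gao, Li and Zhou selects the remotest pair of sets in a multiple-sets split feasibility problem and applies one CQ step to the resulting subproblem. We show that solving the subproblem more accurately can greatly increase the number of selections. Consider a consistent problem with affine sets, a fixed admissible step size, and $0<\varepsilon\le 1/2$. Suppose that the original method reduces the distance to the solution set by the factor $\varepsilon/2$ in $N$ selections. Then the method with $M$ CQ steps per selection reduces it by the factor $\varepsilon$ within $N\varepsilon^{-O(\sqrt M)}$ selections. Our main result is that this exponent has the right order. For all large $M$ and every such $\varepsilon$, we construct a problem on which $N\varepsilon^{-\Omega(\sqrt M)}$ selections are needed. It uses the identity matrix and four linear subspaces, in a dimension depending on $M$ and $\varepsilon$, and it does not rely on tie-breaking. If the subproblems are solved exactly, the slowdown is unbounded.

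**Key words:** *multiple-sets split feasibility problem, extended CQ algorithm, selection technique, inner iterations, lower bound*

**Mathematics Subject Classification:** *47J25, 65K05, 90C25, 90C60*

---

## 1 Introduction

Let $C_1,\dots,C_s\subset\mathbb R^n$ and $Q_1,\dots,Q_t\subset\mathbb R^m$ be closed convex sets, and let $A\in\mathbb R^{m\times n}$ be nonzero. The multiple-sets split feasibility problem (MSFP) [4] asks for a point of

$$\mathcal E=\Big\{x\in\bigcap_{i=1}^sC_i\ :\ Ax\in\bigcap_{j=1}^tQ_j\Big\}. \tag{1.1}$$

We assume $\mathcal E\neq\emptyset$ and write $L=\|A\|^2$. The case $s=t=1$ is the split feasibility problem (SFP) of Censor and Elfving [3], for which the standard method is Byrne's CQ algorithm [2].

Yao *et al.* [14] proposed to work at each iteration only with the set $C_{i_k}$ remotest from $x_k$ and the set $Q_{j_k}$ remotest from $Ax_k$. Gao, Li and Zhou [6] regard this pair as an SFP subproblem and pass it to the CQ algorithm. Their extended CQ algorithm is

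$$x_{k+1}=P_{C_{i_k}}\big(x_k-\gamma A^T(I-P_{Q_{j_k}})Ax_k\big),\qquad 0<\gamma<2/L. \tag{1.2}$$

They give a convergence theorem for matrices of full column rank and report good numerical performance.

In (1.2), each subproblem receives a single CQ step. A selection costs $s+t$ projections, whereas a further step on the same subproblem costs two. An obvious way to try to improve the algorithm is therefore to take $M$ steps per selection, or to solve each subproblem exactly. One might expect that, at worst, the extra steps are wasted.

We show that they can do much more harm. Let $N_M(\varepsilon)$ be the number of selections needed to reduce $\operatorname{dist}(x_k,\mathcal E)$ by the factor $\varepsilon\le1/2$, so that inner steps are counted as free. For every problem with affine sets,

$$N_M(\varepsilon)\le\varepsilon^{-K\sqrt M}\,N_1(\varepsilon/2), \tag{1.3}$$

where $K$ depends only on $\gamma L$ (Theorem 3.2). Our main result, Theorem 4.10, is a matching lower bound. For each $\gamma\in(0,2)$ there is $c>0$ such that, for all large $M$ and all $\varepsilon\le1/2$, some problem with $A=I$, $s=3$, $t=1$ and linear subspaces satisfies

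$$N_M(\varepsilon)\ge\varepsilon^{-c\sqrt M}\,N_1(\varepsilon/2). \tag{1.4}$$

The problem and its dimension depend on $M$ and $\varepsilon$. On this problem, (1.2) converges linearly with a ratio that does not depend on $\varepsilon$.

The closest earlier results that we know come from greedy approximation. Borodin and Kopecká [1] identified remotest projections onto subspaces with a greedy algorithm and deduced the rate $O(k^{-1/6})$ for suitable starting points. If the selection is only required to be optimal within a factor $\tau$, Temlyakov [13] obtained a convergence exponent of order $\tau$; see [11] for recent refinements. Livshitz and Temlyakov [9] showed that this order is correct, using an infinite dictionary and deliberately suboptimal choices. Our proof of (1.3) adapts the method of [5, 13]. The example of [9] does not give (1.4), because here there are only four sets, the selection is exact, and the one-step method has to be fast on the same data.

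The proof of (1.4) has two parts. First, we show that exact selection among three sets can be made to follow any prescribed finite order without immediate repetitions. An example in which the order is not cyclic appears in [1]. Second, we use this freedom to turn the error into directions in which it decays more and more slowly. Turning a vector through successive coordinate planes with a few projections is an idea of Paszkiewicz [10], developed in [7, 8], where the order of the projections can be chosen at will. We need a different, quantitative mechanism, whose loss per turn is $O(1/\sqrt M)$.

Section 2 describes the algorithm and its basic estimates. The upper bound is proved in Section 3, and the examples are constructed in Section 4. Section 5 contains final remarks.

## 2 The Extended CQ Algorithm with Inner Iterations

We use the following standard property of the projection onto a nonempty closed convex set $\Omega$:

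$$\langle x-P_\Omega x,\ z-P_\Omega x\rangle\le0\quad(z\in\Omega),\qquad\text{with equality if }\Omega\text{ is affine}. \tag{2.1}$$

---

**Algorithm 1** The $M$-step method

**Initialization.** Choose $0<\gamma<2/L$, an integer $M\ge1$ and a point $x_0$. Put $k=0$.

**Step 1.** Choose $i_k$ maximizing $\operatorname{dist}(x_k,C_i)$ and $j_k$ maximizing $\operatorname{dist}(Ax_k,Q_j)$.

**Step 2.** Starting from $u_0=x_k$, compute
$$u_{l+1}=P_{C_{i_k}}\big(u_l-\gamma A^T(I-P_{Q_{j_k}})Au_l\big),\qquad 0\le l<M.$$

**Step 3.** Put $x_{k+1}=u_M$, increase $k$ by one and return to Step 1.

---

The one-step method is (1.2). By $M=\infty$ we mean the *exact method*, in which $x_{k+1}$ is the projection of $x_k$ onto $C_{i_k}\cap A^{-1}Q_{j_k}$. Unless stated otherwise, $M$ is finite. Our theorems hold however ties in Step 1 are broken. Define

$$r(x)=\max\Big\{\max_i\operatorname{dist}(x,C_i),\ \sqrt\gamma\max_j\operatorname{dist}(Ax,Q_j)\Big\},\qquad \kappa=\Big(2+\frac{2}{2-\gamma L}\Big)^{1/2}.$$

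**Lemma 2.1.** *Let $z\in\mathcal E$. Then $\|x_k-z\|$ is nonincreasing. With $\delta_k=(\|x_k-z\|^2-\|x_{k+1}-z\|^2)^{1/2}$, we have*

$$r(x_k)\le\kappa\delta_k. \tag{2.2}$$

*If all the sets are affine, then also*

$$|\langle x_k-x_{k+1},\,x-z\rangle|\le\kappa\sqrt M\,\delta_k\,r(x)\qquad(x\in\mathbb R^n). \tag{2.3}$$

*Proof.* Put
$$w_l=(I-P_{Q_{j_k}})Au_l,\qquad g_l=u_l-\gamma A^Tw_l-u_{l+1},\qquad \sigma_l=\|g_l\|+\sqrt\gamma\|w_l\|.$$
By (2.1), $\langle w_l,Au_l-Az\rangle\ge\|w_l\|^2$. Applying (2.1) also to $C_{i_k}$ gives
$$\|u_l-z\|^2-\|u_{l+1}-z\|^2\ge(2-\gamma L)\gamma\|w_l\|^2+\|g_l\|^2\ge 2\sigma_l^2/\kappa^2,$$
where the last step is the Cauchy–Schwarz inequality. This proves monotonicity and $2\sum_l\sigma_l^2\le\kappa^2\delta_k^2$.

By the selection rule, $\max_j\operatorname{dist}(Ax_k,Q_j)=\|w_0\|$ and $\max_i\operatorname{dist}(x_k,C_i)\le\|u_0-u_1\|\le\sqrt2\sigma_0$. Hence (2.2) holds.

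For affine sets, $g_l\perp C_{i_k}-z$ and $w_l\perp Q_{j_k}-Az$. Therefore
$$|\langle u_l-u_{l+1},x-z\rangle|\le\|g_l\|\operatorname{dist}(x,C_{i_k})+\gamma\|w_l\|\operatorname{dist}(Ax,Q_{j_k})\le\sigma_l\,r(x).$$
Summing over $l$ and using the Cauchy–Schwarz inequality gives (2.3). □

## 3 Convergence Analysis

Convergence itself follows from the usual Fejér argument, without any condition on the rank of $A$.

**Proposition 3.1.** *The $M$-step method converges to a point of $\mathcal E$, and*
$$\min_{k<N}r(x_k)\le\kappa\operatorname{dist}(x_0,\mathcal E)/\sqrt N\qquad(N\ge1). \tag{3.1}$$

*Proof.* Take $z=P_{\mathcal E}x_0$. Then $\sum_k\delta_k^2\le\|x_0-z\|^2$, so (2.2) gives (3.1) and $r(x_k)\to0$. The bounded sequence $\{x_k\}$ thus has a cluster point in $\mathcal E$. Its distance to that point is nonincreasing, and hence tends to zero. □

For $x_0\notin\mathcal E$ we may now define
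$$N_M(\varepsilon)=\min\{k:\operatorname{dist}(x_k,\mathcal E)\le\varepsilon\operatorname{dist}(x_0,\mathcal E)\}.$$

**Theorem 3.2.** *Suppose that all the sets are affine. For runs with the same $\gamma$ and the same $x_0\notin\mathcal E$, and for $0<\varepsilon\le1/2$,*
$$N_M(\varepsilon)\le4\kappa^4\,\varepsilon^{-4-8\kappa^2\sqrt M}\,N_1(\varepsilon/2).$$

*Proof.* After translating and scaling, we may assume $P_{\mathcal E}x_0=0$ and $\|x_0\|=1$. Take $z=0$. By (2.3), every step is orthogonal to $\mathcal E$, so the distance from an iterate to $\mathcal E$ is its norm.

Let $N=N_1(\varepsilon/2)$, and let $x'$ be the $N$-th iterate of the one-step method. Then $\|x'\|\le\varepsilon/2$. Summing (2.3) along that run gives
$$|\langle x_0-x',x\rangle|\le\kappa\sqrt N\,r(x)\qquad(x\in\mathbb R^n).$$

For the $M$-step run, put $a_k=\|x_k\|^2$ and $b_k=\sqrt N+\sqrt M\sum_{l<k}\delta_l$. If $k<N_M(\varepsilon)$, Lemma 2.1 yields
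$$a_k=\langle x',x_k\rangle+\langle x_0-x',x_k\rangle-\langle x_0-x_k,x_k\rangle\le\tfrac12a_k+\kappa^2\delta_kb_k.$$
Thus $a_k\le2\kappa^2\delta_kb_k$. Put $\beta=2\kappa^2\sqrt M$. Since $a_{k+1}=a_k-\delta_k^2$, for $k+1<N_M(\varepsilon)$ we obtain
$$\frac{b_{k+1}}{b_k}=1+\frac{\sqrt M\delta_k}{b_k}\le1+\beta\frac{\delta_k^2}{a_k}\le\Big(\frac{a_k}{a_{k+1}}\Big)^\beta.$$
Hence, for every $k<N_M(\varepsilon)$,
$$b_k\le\sqrt N\varepsilon^{-2\beta}\qquad\text{and}\qquad\delta_k\ge\frac{\varepsilon^{2+2\beta}}{2\kappa^2\sqrt N}.$$
The assertion follows from $\sum_k\delta_k^2\le1$. □

## 4 Worst-Case Examples

Fix $\gamma\in(0,2)$. A *four-subspace problem* is an MSFP with $A=I$, $s=3$ and $t=1$, in which $C_1,C_2,C_3,Q$ are linear subspaces and $\mathcal E=\{0\}$. A *word* is a finite sequence in $\{1,2,3\}$ whose consecutive letters differ. Both examples rest on the next two lemmas.

**Lemma 4.1.** *For every word $\ell_0,\dots,\ell_N$ there are subspaces $C_1',C_2',C_3'$ of $\mathbb R^{2N+1}$, with projections $P_1,P_2,P_3$, and a unit vector $z_0\in C'_{\ell_0}$ such that:*

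1. *$\|P_iP_j\|\le1/2$ for $i\ne j$;*
2. *if $z_k=P_{\ell_k}z_{k-1}$, then $C'_{\ell_k}$ is the unique remotest subspace from $z_{k-1}$ for $1\le k\le N$.*

*Proof.* Form a tree with root $v_0$ in which $v_{k-1}$ has two children $v_k$ and $v_k'$, for $1\le k\le N$. Label $v_k$ by $\ell_k$, and label the leaf $v_k'$ by the letter $\ell_k'\notin\{\ell_{k-1},\ell_k\}$. Give the edges $v_{k-1}v_k$ and $v_{k-1}v_k'$ the weights $c_k$ and $2c_k$, where $c_k=\eta^{N+1-k}$.

For small $\eta>0$, we can realize the vertices as unit vectors such that adjacent vertices have the edge weight as inner product and all other pairs are orthogonal. Indeed, the required Gram matrix tends to the identity as $\eta\to0$. Vectors with the same label are orthonormal. Let $C_i'$ be the span of those labelled $i$, and let $z_0=v_0$. Then (1) holds for small $\eta$.

For $i\ne\ell_{k-1}$, the vector $P_iz_{k-1}$ is a sum over the walks from the root with labels $\ell_0,\dots,\ell_{k-1},i$. Each walk contributes its last vertex multiplied by the product of its edge weights. Its $l$-th edge has weight at most $2c_l$. Unless the walk always moves away from the root, its last edge has weight at most $2\eta c_k$. Therefore, as $\eta\to0$,
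$$P_{\ell_k}z_{k-1}=c_1\cdots c_k\,(v_k+O(\eta)),\qquad P_{\ell_k'}z_{k-1}=c_1\cdots c_k\,(2v_k'+O(\eta)).$$
For small $\eta$ the first vector is the shorter one for every $k$. Since also $z_{k-1}\in C'_{\ell_{k-1}}$, this proves (2). □

Let $B_1,B_2,B_3:X\to Z$ be linear maps between Euclidean spaces. Define

$$S=\frac1\gamma\sum_{i=1}^3B_i^TB_i,\qquad \Phi_i=\begin{cases}(I-B_i^TB_i)^{M-1}(I-S),&M<\infty,\\ P_{\ker B_i}(I-S),&M=\infty.\end{cases} \tag{4.1}$$

**Lemma 4.2.** *Suppose that $0\prec S\preceq I$. For every word $\ell_0,\dots,\ell_N$ and every unit vector $y_0\in X$, there are a four-subspace problem and a point $x_0$ with $\|x_0\|=\sqrt2$ such that:*

1. *the one-step method satisfies $\|x_k\|^2\le\|(I-S)^ky_0\|^2+4^{-k}$ for all $k$;*
2. *the $M$-step method selects $C_{\ell_1},\dots,C_{\ell_N}$ without ties, and $\|x_N\|\ge\|\Phi_{\ell_N}\cdots\Phi_{\ell_1}y_0\|$.*

*Proof.* Define $E_i:X\to X\oplus Z^{3\times3}$ as follows. The first component of $E_iy$ is $(I-S)^{1/2}y$. The second is the array whose $i$-th row is $\gamma^{-1/2}(B_1y,B_2y,B_3y)$ and whose other rows vanish. Let $\Delta$ be the orthogonal projection onto the diagonal entries of the array. For $i\ne j$,

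$$E_i^TE_i=I,\qquad E_j^TE_i=I-S,\qquad\gamma E_i^T\Delta E_i=B_i^TB_i,\qquad E_j^T\Delta E_i=0. \tag{4.2}$$

With the objects from Lemma 4.1, set
$$C_i=E_iX\oplus C_i',\qquad Q=\ker\Delta\oplus\mathbb R^{2N+1},\qquad x_0=(E_{\ell_0}y_0,z_0).$$

Let $x=(E_iy,z)\in C_i$ and $j\ne i$. Then
$$\operatorname{dist}(x,C_j)^2=\|y\|^2-\|(I-S)y\|^2+\operatorname{dist}(z,C_j')^2.$$
This is positive unless $x=0$. Hence $\mathcal E=\{0\}$, and no set is selected twice in succession while the iterate is nonzero. Only the last term depends on $j$, so $z$ alone decides the selection.

By (4.2), the first CQ step for the pair $(C_j,Q)$ maps $x$ to $(E_j(I-S)y,P_jz)$. Each further step maps $(E_jy',z')$ to $(E_j(I-B_j^TB_j)y',z')$. The next outer iterate is thus $(E_j\Phi_jy,P_jz)$. The same formula holds for $M=\infty$, because $C_j\cap Q=E_j(\ker B_j)\oplus C_j'$. Both assertions now follow from Lemma 4.1. □

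### 4.1 Example 1: exact solution of the subproblems

**Theorem 4.3.** *For every $N\ge2$ there are a four-subspace problem and a point $x_0\neq0$ for which the one-step method satisfies $\|x_k\|\le2^{-k}\|x_0\|$ for all $k$, whereas the exact method satisfies $\|x_k\|>\|x_0\|/6$ for all $k\le N$.*

*Proof.* Take $X=\mathbb R^2$, $Z=\mathbb R$, and the row vectors
$$B_1=\eta\,(1,-1),\qquad B_2=B_3=(\sqrt\gamma/2,\ 0).$$
For small $\eta>0$ we have $0\prec S\preceq I$, and the largest eigenvalue of $S$ is at least $1/2$. As $\eta\to0$, we have $S\to\operatorname{diag}(1/2,0)$, so a corresponding unit eigenvector $y_0$ can be chosen to tend to $(1,0)^T$.

Use the word $2,1,2,3,2,3,\dots$. The kernels of the $B_i$ do not depend on $\eta$. Hence $\Phi_1y_0\to(1/4,1/4)^T$ and $\Phi_{\ell_N}\cdots\Phi_{\ell_1}y_0\to(0,1/4)^T$. Since $1/4>\sqrt2/6$ and the norms of the iterates are nonincreasing, Lemma 4.2 gives the result for small $\eta$. □

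### 4.2 Example 2: a fixed number of inner steps

Let $M$ be large in terms of $\gamma$. Choose an integer $d$ so that $\rho=2^d$ satisfies $\rho^2\le M-1<4\rho^2$, and put
$$\Pi=\rho^{6d^2+2},\qquad W=\rho^4\Pi,\qquad j_0=\log_2W,\qquad v_l=\frac{2^{d-l}}{\rho-1}\quad(1\le l\le d).$$
Then $v_l\le2^{1-l}$ and $\sum_lv_l=1$. Every multiple of $1/(\rho-1)$ in $[0,1]$ is a subset sum of the $v_l$.

An integer $j_1>j_0$ will be chosen at the end. Constants in $O(\cdot)$ depend only on $\gamma$ and, when a lemma has $O(\cdot)$ in its hypotheses, on the constants there.

We construct three families of vectors. All newly introduced spaces and unit vectors are mutually orthogonal.

*Switches.* Take unit vectors $e_{j_0},\dots,e_{j_1}$, and let $U_j=\operatorname{span}\{e_j,\dots,e_{j_1}\}$. For $j_0\le j<j_1$, let $F_j$ be a copy of $\{\xi\in\mathbb R^d:\sum_l\xi_l=0\}$. Let $\pi_{j,l}\in F_j$ be the projection of the $l$-th coordinate vector, so that $\langle\xi,\pi_{j,l}\rangle=\xi_l$ on $F_j$ and $\sum_l\pi_{j,l}=0$. In $X_0=U_{j_0}\oplus\bigoplus_jF_j$, define the switches of stage $j$ by
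$$a(j,l,e)=l^2\big(2^{-j}v_l\,e-W^{-1/2}\pi_{j,l}\big),\qquad1\le l\le d,\quad e\in\{e_j,\ e_{j+1},\ -e_{j+1}\}.$$
Number the triples consisting of $j\bmod d$, $l$ and one of the three choices of $e$ by $1,\dots,3d^2$. This gives each switch $a$ an *address* $\alpha(a)$.

*Halves.* Enlarge $X_0$ to $X_1$ by adding a unit vector $f_a$ for each switch. Split $a$ into the halves
$$a^-=a-\Pi^{-1/2}f_a,\qquad a^+=\Pi^{-1/2}f_a,$$
of signs $-$ and $+$. Give them the sizes $w(a^-)=\Pi\rho^{-2\alpha(a)}$ and $w(a^+)=\rho^{2\alpha(a)}$. All sizes are powers of $\rho^2$ lying in $[\rho^2,\Pi/\rho^2]$.

*Pieces.* Enlarge $X_1$ to $X$ by adding unit vectors $f_b',f_b''$ for each half $b$. Split $b$ into the pieces
$$b^1=b-w(b)^{-1/2}f_b',\qquad b^2=w(b)^{-1/2}f_b'-f_b'',\qquad b^3=f_b''.$$
These receive the *colors* $1,2,3$ if $b$ has sign $-$, and $3,2,1$ if it has sign $+$.

Let $Dy$ be the vector of inner products of $y$ with all the pieces. Let $D_iy$ be obtained from $Dy$ by setting the entries of colors other than $i$ to zero. We use (4.1) with
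$$B_i=D_i/\rho,\qquad\text{so that}\qquad S=D^TD/(\gamma\rho^2).$$

The design borrows three devices from circuit theory: stepwise charging of a capacitor [12], binary digital-to-analog conversion, and switched-capacitor resistors. Informally, the switches determine a direction in the plane of $e_j$ and $e_{j+1}$, and the frequencies with which the colors alternate determine which switch conducts. The proofs do not use this analogy.

**Lemma 4.4.** *The map $D$ is injective, and*

$$\|D\|=O(1),\qquad\|D|_{U_j}\|=O(2^{-j}),\qquad\|Da\|=O\Big(\frac1{\rho^3\Pi}\Big),\qquad\|Db\|=O\Big(\frac1\Pi\Big) \tag{4.3}$$

*for all switches $a$ and halves $b$. Moreover,*

$$\operatorname{dist}(y,U_j)=O(2^j)\,\|Dy\|\qquad(y\in X,\ j_0\le j\le j_1). \tag{4.4}$$

*Proof.* We have $\|Dy\|^2=\sum_a\langle y,a\rangle^2$ on $X_0$ and $\|Dy\|^2=\sum_b\langle y,b\rangle^2$ on $X_1$. The bound on $U_j$ follows from $\sum_ll^4v_l^2=O(1)$. On $\bigoplus_jF_j$ the squared norm of $D$ is at most $3d^4/W$. Since $d^4=O(\rho)$ and $2^{j_0}=W$, we get
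$$\|D|_{X_0}\|^2=O(1/(\rho^3\Pi)).$$
Each added unit vector occurs in two halves or in two pieces. It follows in turn that $\|D|_{X_1}\|^2=O(1/\Pi)$ and $\|D\|=O(1)$. Finally, $\|a\|\le\|D|_{X_0}\|$ and $\|b\|\le\|D|_{X_1}\|$, which proves (4.3).

For (4.4), suppose $\|Dy\|\le1$. The identities

$$f_b''=b^3,\qquad f_b'=w(b)^{1/2}(b^2+b^3),\qquad f_a=\Pi^{1/2}a^+ \tag{4.5}$$

show that the component of $y$ orthogonal to $X_0$ has norm $O(\sqrt\Pi)$. Each switch is the sum of its six pieces, so $\sum_a\langle y,a\rangle^2\le6$. From $2^{-j}e_j=\sum_ll^{-2}a(j,l,e_j)$ we obtain
$$\sum_{j<j_1}4^{-j}\langle y,e_j\rangle^2=O(1).$$
The identity $W^{-1/2}\pi_{j,l}=2^{-j}v_le_j-l^{-2}a(j,l,e_j)$ then shows that the component of $y$ in $\bigoplus_jF_j$ has norm $O(\sqrt W)$. Since $\sqrt\Pi\le\sqrt W\le2^{j_0}$, this proves (4.4).

By (4.4), $\ker D\subset\operatorname{span}\{e_{j_1}\}$. As $De_{j_1}\ne0$, the map $D$ is injective. □

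For large $M$ we therefore have $0\prec S\preceq I$ and $\|B_i\|\le1$.

We next describe paths that the iteration can follow approximately. A *move* goes from $p$ to $p'=p+D^TJ$, where $J$ is supported on the pieces whose colors lie in a specified set $\Lambda$ of two or three colors. Its *charge* is $\|J\|$. It has *voltage* $V>0$ if
$$\|D_ix\|+\|Dx\|/\rho\le V\qquad\text{for }i\in\Lambda\text{ and }x\in\{p,p'\},$$
and its *price* is then $V(\|J\|+V)$. A *jump* goes from any $p$ to any $p'$ and has price $\|p'-p\|$. A *chain* is a finite succession of moves and jumps, and its price is the sum of their prices.

**Lemma 4.5.** *For every chain of price $P$ from $p$ to $p'$ and every letter $\ell_0$, there is a word $\ell_0,\dots,\ell_N$ such that*
$$\|\Phi_{\ell_N}\cdots\Phi_{\ell_1}y-p'\|\le\|y-p\|+O(\sqrt P+P)\qquad(y\in X).$$
*Here $N$ is at least twice the number of moves.*

*Proof.* If $\|B\|\le1$, then $(I-B^TB)^2+B^TB\preceq I$. The block row $[\,I-B^TB,\ -B^T\,]$ is therefore a contraction. Applying it to $(y-x,\,Bx+g)$ gives
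$$\|(I-B^TB)y-(x+B^Tg)\|^2\le\|y-x\|^2+\|Bx+g\|^2.$$
Use this once with $B=D/(\sqrt\gamma\rho)$ and $g=0$. Then use it $M-1$ times with $B=D_i/\rho$ and $g=\rho J/(M-1)$, advancing the reference point along the segment from $x$ to $x+D_i^TJ$. Since $\rho^2\le M-1<4\rho^2$ and $\|D\|=O(1)$, the result is

$$\|\Phi_iy-(x+D_i^TJ)\|^2\le\|y-x\|^2+O\big(\|J\|^2+\|D_ix\|^2+\rho^{-2}\|Dx\|^2\big). \tag{4.6}$$

For a move with data $J,\Lambda,V$, put $T=1+\lfloor\|J\|/V\rfloor$. Cycle $T$ times through the colors of $\Lambda$, beginning with one that differs from the preceding letter. At color $i$, advance the reference point by $D_i^TJ/T$. The reference points stay within $O(\|J\|/T)=O(V)$ of the segment joining the endpoints of the move. By convexity, the voltage inequality holds on that segment. Thus (4.6), applied with $J/T$, shows that the whole move increases the squared deviation by at most $O(TV^2)=O(V(\|J\|+V))$.

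A jump uses no letters and increases the deviation by at most its price. The assertion follows by induction, using $\sqrt{(\beta+\sqrt\sigma)^2+\tau}\le\beta+\sqrt{\sigma+\tau}$ for $\beta,\sigma,\tau\ge0$. □

The next three lemmas construct cheap chains: first along a half, then along a switch, and finally from $U_j$ to $U_{j+1}$.

**Lemma 4.6.** *Let $b$ be a half and let $\omega>0$. Call a half $h$ closed if it has the sign of $b$ and $w(h)\ge w(b)$, and open otherwise. Suppose that $y\in X_1$ satisfies*
$$\|Dy\|=O(\omega),\qquad\sum_{h\text{ closed}}\langle y,h\rangle^2=O(\omega^2/\rho^2).$$
*If $|\sigma|\le\Pi\omega/\rho$, there is a chain from $y$ to $y+\sigma b$ of price $O(\Pi\omega^2/\rho^2)$.*

*Proof.* For a color $i$, put $\varphi_i=\sum_{h\text{ open}}\langle y,h\rangle\,\varphi_{i,h}$, where
$$\varphi_{i,h}=\begin{cases}0&\text{if }h^1\text{ has color }i,\\ w(h)^{1/2}f_h'&\text{if }h^2\text{ has color }i,\\ w(h)^{1/2}f_h'+f_h''&\text{if }h^3\text{ has color }i.\end{cases}$$
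For open $h$, the vector $y+\varphi_i$ has inner product $\langle y,h\rangle$ with the piece of $h$ of color $i$, and is orthogonal to the other two. For closed $h$, its three inner products are $\langle y,h\rangle,0,0$. Consequently,

$$\|D(y+\varphi_i)\|=O(\omega),\qquad\|D_{i'}(y+\varphi_i)\|=O(\omega/\rho)\quad(i'\ne i). \tag{4.7}$$

From now on, let $i\in\{1,3\}$ be the color of $b^1$. By (4.5), adding $\varphi_2$ requires charge $O(\Pi\omega/\rho^2)$. In $\varphi_i-\varphi_2$, an open half of the sign of $b$ contributes $-\langle y,h\rangle w(h)(h^2+h^3)$, where $w(h)\le w(b)/\rho^2$. A half of the opposite sign contributes $\langle y,h\rangle h^3$. Since $w(b)\ge\rho^2$, adding $\pm(\varphi_i-\varphi_2)$ requires charge $O(w(b)\omega/\rho^2)$.

Put $\tau=\sigma w(b)/\Pi$, so that $|\tau|\le w(b)\omega/\rho$. First add $\varphi_2$ to $y$. Then repeat the following four moves $\Pi/w(b)$ times. Finally subtract $\varphi_2$.

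| Vector added | Colors used | Charge | Voltage |
|---|---|---|---|
| $\tau b^1$ | those other than $2$ | $O(w(b)\omega/\rho)$ | $O(\omega/\rho)$ |
| $\varphi_i-\varphi_2$ | all | $O(w(b)\omega/\rho^2)$ | $O(\omega)$ |
| $\tau(b^2+b^3)$ | those other than $i$ | $O(w(b)\omega/\rho)$ | $O(\omega/\rho)$ |
| $\varphi_2-\varphi_i$ | all | $O(w(b)\omega/\rho^2)$ | $O(\omega)$ |

This chain ends at $y+\sigma b$. To check the voltages, note that each endpoint in the table differs from $y+\varphi_2$ or $y+\varphi_i$ by $\beta b$ or $\beta b+\tau b^1$, with $|\beta|\le|\sigma|$. The relevant base point is $y+\varphi_2$ in the first row and $y+\varphi_i$ in the third. We have $\|Db\|=O(1/\Pi)$ and $\|Db^1\|\le\|Db\|+\sqrt2/w(b)$. So $D$ maps these differences to vectors of norm $O(\omega/\rho)$, and (4.7) gives the stated voltages.

Each move in the table has price $O(w(b)\omega^2/\rho^2)$. The initial and final moves use all colors and have voltage $O(\omega)$, so their price is $O(\Pi\omega^2/\rho^2)$. Summing proves the lemma. □

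**Lemma 4.7.** *Let $a$ be a switch and let $\omega>0$. Suppose that $y\in X_0$ satisfies*
$$\|Dy\|=O(\omega),\qquad\sum_{\alpha(g)=\alpha(a)}\langle y,g\rangle^2=O(\omega^2/\rho^2),$$
*where $g$ runs over switches. If $|\sigma|\le\rho^2\Pi\omega$, there is a chain from $y$ to $y+\sigma a$ of price $O(|\sigma|\omega/\rho+\Pi\omega^2)$.*

*Proof.* Put
$$\psi=\Pi\sum_{\alpha(g)<\alpha(a)}\langle y,g\rangle\,g^+.$$
The inner products of $y+\psi$ with $(g^-,g^+)$ are $(0,\langle y,g\rangle)$ if $\alpha(g)<\alpha(a)$, and $(\langle y,g\rangle,0)$ otherwise. The closed halves for $a^-$ are the $g^-$ with $\alpha(g)\le\alpha(a)$. Those for $a^+$ are the $g^+$ with $\alpha(g)\ge\alpha(a)$. Hence $y+\psi$ satisfies the hypotheses of Lemma 4.6 for both halves of $a$.

Let $T=1+\lfloor|\sigma|\rho/(\Pi\omega)\rfloor$. Add $\psi$ to $y$, then add $(\sigma/T)a^-$ and $(\sigma/T)a^+$ alternately, $T$ times each, and finally subtract $\psi$.

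Each of the $2T$ middle additions starts at a point that differs from $y+\psi$ by $\beta a$ or $\beta a+(\sigma/T)a^-$, with $|\beta|\le|\sigma|$. By (4.3), $D$ maps this difference to a vector of norm $O(\omega/\rho)$. Lemma 4.6 therefore applies each time with the same constants, for a total price of $O(T\Pi\omega^2/\rho^2)$.

Adding or subtracting $\psi$ is a move using all colors, with charge $O(\Pi\omega)$ and voltage $O(\omega)$. The stated bound follows. □

**Lemma 4.8.** *Let $j_0\le j<j_1$, $u\in U_j$ and $\|u\|\le1$. There is a chain of price $O(1/\rho)$ from $u$ to a vector of $U_{j+1}$ with the same norm.*

*Proof.* Choose the sign in $\nu(\lambda)=\lambda e_j\pm(1-\lambda)e_{j+1}$ so that $u\perp\nu(\lambda^*)$ for some $\lambda^*\in[0,1]$. Rotate the component of $u$ in the plane of $e_j,e_{j+1}$ to obtain a smooth curve $u(\lambda)$ with $u(\lambda^*)=u$ and $u(\lambda)\perp\nu(\lambda)$. The curve has constant norm and ends at $u(1)\in U_{j+1}$. Its derivative is parallel to $\nu(\lambda)$. Since $\|\nu(\lambda)\|\ge1/\sqrt2$, its first two derivatives are $O(1)$.

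Let $h=1/(\rho-1)$. A jump of price $O(1/\rho)$ brings the parameter to a multiple of $h$. For each such multiple $\lambda<1$,
$$u(\lambda+h)=u(\lambda)+\theta\nu(\lambda)+O(\rho^{-2}),\qquad\theta=O(1/\rho).$$
The remainder can be covered by a jump. It is therefore enough to join $u(\lambda)$ to $u(\lambda)+\theta\nu(\lambda)$ at price $O(\rho^{-2})$.

Put $\omega=2^{-j}\le1/W$. Writing $\lambda$ as a subset sum of the $v_l$, choose $e^{(l)}\in\{e_j,e_{j+1},-e_{j+1}\}$ with $\sum_lv_le^{(l)}=\nu(\lambda)$. The switches $a_l=a(j,l,e^{(l)})$ then satisfy

$$\sum_ll^{-2}a_l=\omega\,\nu(\lambda). \tag{4.8}$$

The numbers $\xi_l=v_l\langle u(\lambda),e^{(l)}\rangle$ sum to zero, so they define $\xi\in F_j$. Put
$$y=u(\lambda)+\omega\sqrt W\,\xi.$$
Then $\langle y,a_l\rangle=0$ for all $l$. Since $|\xi_l|\le v_l$, we have $\|Dy\|=O(\omega)$ and $\|y-u(\lambda)\|\le W^{-1/2}\le\rho^{-2}$.

The other switches with the address of $a_l$ belong to stages $j'\equiv j\pmod d$, one to each stage. Their inner products with $y$ vanish for $j'\le j-d$ and are $O(2^{-j'})$ for $j'\ge j+d$. As $2^{-j-d}=\omega/\rho$, the point $y$ satisfies the hypotheses of Lemma 4.7 for every $a_l$.

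Let $T=1+\lfloor|\theta|/(\rho^2\Pi\omega^2)\rfloor$ and $\sigma=\theta/(\omega T)$, so that $|\sigma|\le\rho^2\Pi\omega$. Jump to $y$. Add $\sigma l^{-2}a_l$ for $l=1,\dots,d$, and perform this cycle $T$ times in all. By (4.8), this leads to $y+\theta\nu(\lambda)$. From there, jump to $u(\lambda)+\theta\nu(\lambda)$.

Each addition starts at a point of the form
$$y+\theta'\nu(\lambda)+\sigma\sum_{l'<l}(l')^{-2}a_{l'},\qquad|\theta'|\le|\theta|.$$
By (4.3), $D$ maps the last two terms to vectors of norm $O(\omega/\rho)$. Lemma 4.7 thus applies each time with the same constants. Together with the two jumps, the price is
$$O\Big(\frac{|\theta|}\rho+Td\,\Pi\omega^2+\rho^{-2}\Big)=O\Big(\frac{|\theta|}\rho+\frac{d|\theta|}{\rho^2}+\frac{d\,\Pi}{W^2}+\rho^{-2}\Big)=O(\rho^{-2}).\qquad\square$$

A chain of small constant price can thus cross a number of stages proportional to $\rho$. To continue further, we start a new chain from the actual iterate.

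**Lemma 4.9.** *There is $c_1>0$, depending only on $\gamma$, such that the following holds for all large $M$, with $G=\lfloor c_1\rho\rfloor$. Suppose that $j_0\le j\le j_1-G$, $y\ne0$ and $\operatorname{dist}(y,U_j)\le\|y\|/100$. For every $\ell_0$ there is a word $\ell_0,\dots,\ell_N$ with $N\ge4^{j+G}/\rho$ such that $y'=\Phi_{\ell_N}\cdots\Phi_{\ell_1}y$ satisfies*
$$\|y'\|\ge\tfrac34\|y\|,\qquad\operatorname{dist}(y',U_{j+G-2d})\le\|y'\|/100.$$

*Proof.* Assume $\|y\|=1$. Apply Lemma 4.8 $G$ times, starting from $P_{U_j}y$. This gives a chain of price $O(c_1)$ ending at some $u\in U_{j+G}$ with $0.99\le\|u\|\le1$. Append $T=4^{j+G}/\rho$ moves with $J=0$. By (4.3), each has voltage $O(2^{-j-G})$, so their total price is $O(1/\rho)$.

Choose $c_1$ small and then $M$ large, with $G\ge4d$. Lemma 4.5 provides a word with at least $2T$ steps that takes $y$ to within $0.24$ of $u$. The maps $\Phi_i$ are contractions, so every point on this orbit has norm at least $3/4$. Moreover,
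$$\|\Phi_ix\|^2\le\|(I-S)x\|^2\le\|x\|^2-\frac{\|Dx\|^2}{\gamma\rho^2}.$$
Hence one of the last $T$ steps starts at a point $y'$ with $\|Dy'\|^2\le\gamma\rho^2/T$. End the word at $y'$, which leaves at least $T$ steps. By (4.4),
$$\operatorname{dist}(y',U_{j+G-2d})=O\big(2^{j+G}\rho^{-2}\cdot\rho^{3/2}2^{-j-G}\big)=O(\rho^{-1/2}).$$
This is at most $\|y'\|/100$ for large $M$. □

**Theorem 4.10.** *For every $\gamma\in(0,2)$ there are positive constants $c,K,M_0$ with the following property. For every integer $M\ge M_0$ and every $\varepsilon\in(0,1/2]$, there are a four-subspace problem and a point $x_0\ne0$ such that:*

1. *the one-step method satisfies $\|x_k\|\le(1-\mu)^k\|x_0\|$ for all $k$, where $\mu=\exp(-K\ln^3M)$;*
2. *the $M$-step method satisfies $\|x_k\|>\varepsilon\|x_0\|$ for all $k\le\varepsilon^{-2c\sqrt M}$, and no tie occurs in generating these iterates;*
3. *$N_M(\varepsilon)\ge\varepsilon^{-c\sqrt M}N_1(\varepsilon/2)$.*

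*Proof.* Let $R=\lfloor\log_2(1/\varepsilon)\rfloor\ge1$, $j_1=j_0+RG$ and $\mu_0=(\rho^2W)^{-2}$. Since $\ln(1/\mu_0)=O(d^3)$, we can choose $K$ so that $\mu\le\mu_0$.

Let $q$ be the projection of $e_{j_0}$ onto the span of the eigenvectors of $S$ with eigenvalues below $\mu_0$. Then $\|Dq\|\le\rho\sqrt{\gamma\mu_0}\,\|q\|$. By (4.4),
$$\|q\|^2=\langle q,e_{j_0}\rangle\le\operatorname{dist}(q,U_{j_0+1})=O(W)\|Dq\|=O(1/\rho)\|q\|.$$
For large $M$, the unit vector $y_0=(e_{j_0}-q)/\|e_{j_0}-q\|$ therefore satisfies
$$\operatorname{dist}(y_0,U_{j_0})\le1/100,\qquad\|(I-S)^ky_0\|\le(1-\mu)^k.$$

Starting from $y_0$, apply Lemma 4.9 $R$ times, increasing $j$ from $j_0$ by $G-2d$ each time. Concatenation gives a word $\ell_0,\dots,\ell_N$ with
$$\|\Phi_{\ell_N}\cdots\Phi_{\ell_1}y_0\|\ge(3/4)^R\ge\tfrac32\,2^{-R}>\sqrt2\,\varepsilon.$$
Since $G\ge4d$, the last application alone shows that
$$N\ge4^{j_0+RG/2}/\rho\ge2^{RG}\ge\varepsilon^{-G/2}.$$
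With $c=c_1/10$, we have $G/2\ge2c\sqrt M$ for large $M$. Lemma 4.2 now gives (1). Because $\|x_k\|$ is nonincreasing, it also gives (2).

Finally, (1) implies
$$N_1(\varepsilon/2)\le1+\mu^{-1}\ln(2/\varepsilon)\le\frac{2}{\mu\varepsilon}\le\varepsilon^{-c\sqrt M},$$
provided that $2^{c\sqrt M-1}\ge2/\mu$. This holds for large $M$, independently of $\varepsilon$. Assertion (3) now follows from (2). □

The slowdown also appears in the constraint violation, which is what a practical stopping rule measures.

**Corollary 4.11.** *In Theorem 4.10, normalize $\|x_0\|=1$ and put $N=\varepsilon^{-2c\sqrt M}$. The $M$-step method satisfies*
$$\min_{k\le N}r(x_k)\ge\frac{\mu}{2\kappa\sqrt M}\,N^{-\frac12-\frac1{c\sqrt M}}.$$

*Proof.* Along the one-step run, $\sum_k\delta_k\le\sum_k(1-\mu)^k=1/\mu$. Summing (2.3) gives $|\langle x_0,x\rangle|\le\kappa r(x)/\mu$ for all $x$. Applying (2.3) to the $M$-step run, we obtain for $k\le N$
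$$\varepsilon^2<\langle x_0,x_k\rangle-\langle x_0-x_k,x_k\rangle\le\kappa\big(\mu^{-1}+\sqrt{MN}\big)\,r(x_k).$$
Since $\varepsilon^2=N^{-1/(c\sqrt M)}$, the assertion follows. □

Thus, on problems where the original algorithm converges linearly, inner iterations can bring the residual exponent within $O(1/\sqrt M)$ of the value $1/2$ that (3.1) guarantees for every consistent problem.

**Remark 4.12.** The dimension of the example is large, because Lemma 4.1 uses two coordinates per selection. Those coordinates serve only to exclude ties. If they are omitted, the dimension is $O(\sqrt M\,\ln M\,\ln(1/\varepsilon))$, and the slow orbit is still an admissible run of Algorithm 1.

## 5 Conclusion

For affine problems in unrestricted dimension, replacing the single CQ step of [6] by $M$ steps can multiply the number of selections by $(1/\varepsilon)^{\Theta(\sqrt M)}$, in the sense of (1.3) and (1.4). Solving the subproblems exactly can make the slowdown unbounded. Both effects occur with $A=I$, with four subspaces, and with every step size in $(0,2)$. These are worst-case statements and do not rule out gains on typical data. We have not determined the best constant in the exponent, the behavior for small $M$, or the smallest dimension in which the slowdown occurs without ties.
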